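\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,natbib,enumitem,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rate}{\mathsf{r}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ER}{ER}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

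\title{Noise level and burn-in with dependent data:\\ a sum of mixing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for learning a model of complexity $d$ from dependent data multiply $d$ by the mixing time, either in the rate or in the burn-in. We attach to an arbitrary process, neither Markov nor stationary, a sequence of mixing times $\tau_1\ge\tau_2\ge\cdots$, where $\tau_k$ is the time it takes to forget the past in all but $k-1$ directions. We prove an information inequality, valid for every learning algorithm, in which $d\tau_1$ is replaced by $\tau_1+\dots+\tau_d$ with no logarithmic loss. This sum bounds both the burn-in and the excess risk of misspecified least squares with heavy-tailed covariates, and it gives faster rates for general convex classes. For reversible chains one may take the relaxation times as the $\tau_k$. Our rate for least squares is then locally minimax optimal at every finite lazy reversible chain.
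\end{abstract}

\section{Introduction}\label{sec:intro}

How many dependent observations does it take to fit $d$ parameters when the model is wrong? \citet{ziemann2023noise} showed that ordinary least squares (OLS) on $\beta$-mixing data eventually performs as the Central Limit Theorem (CLT) predicts. Its excess risk is then set by a variance, the \emph{noise level}, which carries no explicit factor of the mixing time $\tau$. The same authors later extended this to general classes \citep{ziemann2024sharp}.

The product $d\tau$ survives in this theory in two places. The guarantee only starts once $n\gtrsim d\tau$, and the noise level itself can be as large as $d\tau$ \citep{nagaraj2020least}. Both products are correct for a process that repeats each observation $\tau$ times, but that process is slow in every direction at once. A system that switches between a few regimes, or a finely sampled diffusion, has a long memory for a few things and a short memory for everything else. A single mixing time cannot tell these cases apart.

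We identify a quantity that can, and show that it controls the rate and the burn-in together.

\subsection{Contributions}

A variance calculation suggests the answer. Let the data be driven by a reversible chain with eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots\ge0$, and put $\tau_k=1/(1-\lambda_k)$. The $k$th eigenfunction has CLT variance $2\tau_k-1$. The noise level of a $d$-dimensional regression with residuals bounded by $1$ is the total CLT variance of $d$ functions whose Gram matrix is at most the identity. By Ky Fan's maximum principle, it is at most $2T(d)$, where
\[
T(d)=\tau_1+\dots+\tau_d .
\]

This calculation only concerns the second moment of a linear statistic. To bound the burn-in, or to treat a nonlinear class, one must control about $e^d$ nonlinear functions simultaneously, and here the usual tools return $d\tau_1$. Blocking uses a single block length. A union bound fails because the tail of an individual function really can be governed by $\tau_1$. Projecting out the slow eigenfunctions destroys boundedness, and a general process has no eigenfunctions to project out.

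We work instead with an information-theoretic question: \emph{how much can $d$ nats of information about a trajectory reveal about the observation at a uniformly random time?} We show that such information can be compressed to $d/2$ nats at a cost, in squared Hellinger distance, that essentially involves only the mixing times of index comparable to $d$. We then compress repeatedly. The costs add, and their total is $T(d)/n$.

\paragraph{Informal version of Theorems \ref{thm:main} and \ref{thm:ols}.}
\textit{For any process, $d$ nats of information move the law of a randomly chosen observation by $O(T(d)/n)$ in squared Hellinger distance. Consequently, as soon as $n\gtrsim T(d)+\tau_1\log(1/\delta)$, OLS is at its noise level. If the residuals are bounded by $B$, then with probability $1-\delta$,}
\[
\mathrm{Excess\ Risk}\,(\mathrm{OLS})\lesssim B^2\,\frac{\tau_1+\dots+\tau_d+\tau_1\log(1/\delta)}{n}.
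\]

Theorem \ref{thm:convex} makes the same substitution for arbitrary bounded convex classes, and Theorem \ref{thm:lower} gives lower bounds for the rate and the burn-in.

\paragraph{Applicability.}
We always have $d\le T(d)\le d\tau_1$. The following examples are verified in Appendix \ref{app:examples}.
\begin{itemize}[leftmargin=*]
\item If the observations are conditionally independent given a hidden sequence of $N$ regimes, each with a fixed emission law, then $T(d)\le d+N\tau_1$. The regime sequence need not be Markov or stationary.
\item For a stationary Markov chain whose consecutive states have $\chi^2$-information $\chi^2$, we have $T(d)\le 3d+4\chi^2\tau_1$.
\item Consider a stationary Gaussian linear system with an $r$-dimensional state, whose consecutive states have largest canonical correlation $e^{-1/\tau}$. Then $T(d)\lesssim d+\tau\log(2d)$ if $r=1$, and $T(d)\lesssim d+\tau d^{1-1/r}$ if $r\ge2$. The features and targets may be arbitrary nonlinear functions of the state.
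\item For Brownian motion on a torus of dimension $D\ge3$, sampled $\tau$ times per relaxation time, $T(d)\lesssim_D d+\tau d^{1-2/D}$.
\end{itemize}
In each case $T(d)=O(d)$ once $d$ is large enough in terms of the other parameters. Large misspecified models are then learned at the iid rate.

\paragraph{Outline.}
Section \ref{sec:prels} defines the mixing times. Section \ref{sec:results} states the results and relates them to earlier work. Section \ref{sec:overview} presents the steps of the proof, Section \ref{sec:summary} concludes, and Appendix \ref{sec:proofs} contains the details.

\section{Preliminaries}\label{sec:prels}

\paragraph{Notation.}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Logarithms are natural, all random variables take values in standard Borel spaces, and $\nu f=\int f\,d\nu$. Relative entropy, mutual information and Shannon entropy are denoted $\KL$, $I$ and $\Ent$. For a finite signed measure $p$, $\|p\|_{\mathsf{TV}}$ is the total mass of $|p|$. We extend the Hellinger distance to a metric on finite signed measures by
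\[
H^2(p,q)=\int\big(\psi(dp/d\lambda)-\psi(dq/d\lambda)\big)^2d\lambda,\qquad \psi(x)=\mathrm{sign}(x)\sqrt{|x|},
\]
where $\lambda$ is any dominating measure. Then $H^2(p,q)\le2\|p-q\|_{\mathsf{TV}}$, and $H^2(p,q)\le\KL(p\|q)$ for probability measures.

\paragraph{Problem Formulation.}
Let $Z_{1:n}$ be a process with law $\sfP$ and marginals $\sfP_1,\dots,\sfP_n$. Its average marginal and its empirical measure are
\[
\pi=\frac1n\sum_{i=1}^n\sfP_i,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{Z_i}.
\]
The learner sees $(X_i,Y_i)=(X(Z_i),Y(Z_i))$ for fixed measurable maps $X$ and $Y$, with $Y$ real-valued. Thus $Z_i$ may be the observation itself, or it may include a hidden state. In linear regression $X$ takes values in $\R^d$, both maps are square integrable, and $\Sigma_X=\pi(XX^\T)\succ0$. Let $M_\star$ minimize $\pi(Y-\langle M,X\rangle)^2$, and let the OLS estimator $\widehat M$ minimize $\mu_n(Y-\langle M,X\rangle)^2$. The excess risk is $\ER(M)=\|\Sigma_X^{1/2}(M-M_\star)\|^2$. Realizability is not assumed.

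\paragraph{The Noise Term.}
With the residual $W=Y-\langle M_\star,X\rangle$, define
\[
S_n=\mu_n\big(W\,\Sigma_X^{-1/2}X\big),\qquad \tilde\Sigma_n=\mu_n\big(\Sigma_X^{-1/2}XX^\T\Sigma_X^{-1/2}\big).
\]
Then $\E S_n=0$, and $\ER(\widehat M)=\|\tilde\Sigma_n^{-1}S_n\|^2$ whenever $\tilde\Sigma_n$ is invertible. By the noise level we mean $n\E\|S_n\|^2$.

\paragraph{Mixing of Higher Order.}
The usual $\beta$-mixing coefficient measures how much the past changes the law of a future observation. We measure how much of this change remains after discarding $k-1$ directions.

\begin{definition}
For $k\ge1$ and $1\le t<n$, let
\[
\beta_k(t)=\inf_{E}\ \max_{t<s\le n}\ \E\,\dist_{\mathsf{TV}}\big(\sfP(Z_s\in\cdot\mid Z_{1:s-t})-\sfP_s,\ E\big),
\]
where $E$ ranges over linear spaces of finite signed measures with $\dim E\le k-1$. Set $\beta_k(t)=0$ for $t\ge n$.
\end{definition}

Up to the normalization of total variation, $\beta_1$ is the coefficient used by \citet{ziemann2023noise}. For a stationary Markov chain there is also an $L^2$ notion, based on
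\[
\cD(g)=\sup_{t\ge1}\frac{\E\big(g(Z_{1+t})-g(Z_1)\big)^2}{2t},\qquad g\in L^2(\pi).
\]
The term $t=1$ is the Dirichlet form $\langle g,(\mathrm{Id}-P)g\rangle_\pi$ of the transition operator $P$.

\begin{definition}\label{def:profile}
Fix $\delta\in(0,1)$. A sequence $\infty>\tau_1\ge\tau_2\ge\dots\ge1$ is a \emph{mixing profile} of $Z_{1:n}$ if one of the following holds.
\begin{itemize}
\item[(M)] Every $\tau_k$ is an integer with $\frac{n}{\tau_k}\beta_k(\tau_k)\le\delta$.
\item[(R)] The process is a stationary Markov chain, and for every $k$ there is a subspace $F_k\subset L^2(\pi)$ of dimension at most $k$, containing the constants, with $\dist_{L^2(\pi)}(g,F_k)^2\le\tau_k\cD(g)$ for all $g$.
\end{itemize}
For $x\ge0$ we put
\[
T(x)=\sum_{k=1}^{\max(1,\lceil x\rceil)}\tau_k,\qquad \rate(x)=\frac{T(x)+\tau_1\log(1/\delta)}{n}.
\]
\end{definition}

Every process has a profile of type (M): take the smallest admissible $\tau_k$ for each $k$. If $P$ is reversible with eigenvalues $1>\lambda_1\ge\lambda_2\ge\cdots$, the spectral theorem gives (R) with the relaxation times
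\begin{equation}\label{eq:relax}
\tau_k=\max\{1,(1-\lambda_k)^{-1}\},
\end{equation}
and with $\tau_k=1$ once the eigenvalues are exhausted. Condition (R) itself does not require reversibility. We often use that $T(jx)\le jT(x)$ for positive integers $j$.

\section{Main Results}\label{sec:results}

Throughout, we fix $\delta\in(0,1)$ and a mixing profile. Suppose that $(Z_{1:n},J)$ has some joint law $\sfQ$. One should think of $J$ as the output of a learning algorithm. Let
\[
\nu_J=\E_\sfQ[\mu_n\mid J]
\]
be the conditional law, given $J$, of the observation at a uniformly random time. For any bounded family of losses $f_j$, the expected generalization gap $\E_\sfQ(\mu_n-\pi)f_J$ equals $\E_\sfQ(\nu_J-\pi)f_J$.

\begin{theorem}\label{thm:main}
There are a universal constant $c_0$ and a set $G$ of trajectories with $\sfP(G)\ge1-\delta/2$ such that the following holds. For every joint law $\sfQ$ of $(Z_{1:n},J)$ whose first marginal $\sfQ_Z$ is concentrated on $G$,
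\begin{equation}\label{eq:main}
\E_\sfQ H^2(\nu_J,\pi)\le c_0\,\frac{T\big(I_\sfQ(J;Z_{1:n})\big)+\tau_1\KL(\sfQ_Z\|\sfP)}{n}.
\end{equation}
Under (R), $G$ may be taken to be the set of all trajectories.
\end{theorem}

The two kinds of information in \eqref{eq:main} have different prices. Selecting a hypothesis is charged through $T$, and only conditioning on a rare event is charged at the slowest rate $\tau_1$. The first consequence replaces the union bound.

\begin{corollary}\label{cor:finite}
Let $\cF$ consist of at most $e^d$ bounded functions, $d\ge1$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
|\mu_nf-\pi f|\lesssim\sqrt{\Var_\pi(f)\,\rate(d)}+\|f\|_\infty\rate(d).
\]
For a reversible chain with the profile \eqref{eq:relax}, the first term may be replaced by $\sqrt{\sigma^2(f)(d+\log(1/\delta))/n}$, where $\sigma^2(f)$ is the average of $\Var_\pi(f)$ and the CLT variance of $f$.
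\end{corollary}

\begin{theorem}[Least squares]\label{thm:ols}
Let $K$ be such that $\pi\min\{\langle v,X\rangle^2,K\}\ge1/2$ whenever $v^\T\Sigma_Xv=1$. There are universal constants $c_1,c_2$ such that, if
\begin{equation}\label{eq:burnin}
n\ge c_1K\big(T(d)+\tau_1\log(1/\delta)\big),
\end{equation}
then the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] $\tilde\Sigma_n\succeq\frac1{32}\mathrm{Id}$, and hence $\ER(\widehat M)\le1024\,\|S_n\|^2$.
\item[(ii)] If $|W|\le B$ almost surely, then $\displaystyle\ER(\widehat M)\le c_2B^2\,\frac{T(d)+\tau_1\log(1/\delta)}{n}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Convex classes]\label{thm:convex}
Let $|Y|\le B$, and let $\cF$ be a convex class of functions of $X$ bounded by $B$. Let $N(u)$ be the logarithm of the smallest size of a $u$-net of $\cF$ in supremum norm. Let $f_\star$ and $\widehat f$ minimize $\pi(f-Y)^2$ and $\mu_n(f-Y)^2$ over $\cF$. For any $0<\alpha\le r$, with probability at least $1-\delta$,
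\[
\pi(\widehat f-Y)^2-\pi(f_\star-Y)^2\lesssim r^2+B\alpha+B^2\rate(N(r))+\frac{B}{\sqrt n}\int_{\alpha/4}^r\sqrt{T(N(u))}\,du .
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $P$ be an irreducible reversible chain on $N$ states with $P(z,z)\ge1/2$ for all $z$, and let $\tau_k$ be its relaxation times. An estimator is any function of $Z_{1:n}$ with values in $\R^d$.
\begin{itemize}
\item[(a)] For every $d<N$ there are maps $X,Y$ with the following property. For all large $n$ there is a finite family of stationary reversible chains, converging to $P$ as $n\to\infty$, under each of which $|W|\le2$, such that every estimator has $\E\ER\ge T(d)/(40n)$ under some member of the family.
\item[(b)] There is a universal constant $c_3$ such that the following holds if $P$ is vertex-transitive and $d=\lfloor N/c_3\rfloor\ge1$. There is a map $X$ with $K=5$ such that, whenever $n+\tau_1\le T(d)/(16c_3)$, the matrix $\tilde\Sigma_n$ is singular with probability at least $1/2$. In that case, for every estimator and every $R<\infty$, some noiseless target $Y=\langle M_\star,X\rangle$ gives $\Pr(\ER\ge R)\ge1/3$.
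\end{itemize}
\end{theorem}

Some comments on these statements follow.
\begin{itemize}[leftmargin=*]
\item A finite $K$ exists for every square integrable design. If $\pi\langle v,X\rangle^4\le\mathsf h^2$ on the ellipsoid $v^\T\Sigma_Xv=1$, one can take $K=\mathsf h^2/2$, because $(x-K)_+\le x^2/(4K)$.
\item Part (i) of Theorem \ref{thm:ols} needs no assumption on the residuals. It turns any bound on $S_n$ into a risk bound. For example, Markov's inequality bounds the excess risk by a constant times the noise level over $n\delta$. Part (ii) has sub-Gaussian confidence even though $X$ may have only two moments.
\item Part (a) of Theorem \ref{thm:lower} holds at each chain, and the relaxation times of the perturbed chains converge to those of $P$. So $T(d)/n$ is, up to universal constants, the local asymptotic minimax risk of the hardest $d$-dimensional regression with bounded residuals on that chain. Part (b) shows that a burn-in of order $T(d)$ can be needed even when the noise level is zero.
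\item The gain for nonparametric classes is polynomial. Take a H\"older ball of smoothness $s>D/2$ in the torus example, so that $N(u)=O(u^{-D/s})$. For fixed $\delta$ and $\tau\le n$, Theorem \ref{thm:convex} gives the rate
\[
n^{-2s/(2s+D)}+(\tau/n)^{2s/(2s+D-2)}\qquad\text{in place of}\qquad(\tau/n)^{2s/(2s+D)}.
\]
\item For general processes, the $\tau_k$ cannot be replaced by variances of partial sums. For a prime $q$, concatenate $m\le q/2$ independent blocks $(a+bs)_{s\in\mathbb F_q}$, with $a,b$ independent and uniform in $\mathbb F_q^2$. The data are pairwise independent, so all such variances equal their iid values. Yet if $J$ lists the pairs $(a,b)$, then $I(J;Z_{1:n})/n\le4\log(q)/q$ while $H^2(\nu_J,\pi)\ge1/2$.
\end{itemize}

\subsection{Comparison to Related Work}

The closest result is that of \citet{ziemann2023noise}. For a fixed fourth moment constant, they control $\tilde\Sigma_n$ when $n\gtrsim\tau(d+\log(1/\delta))$ and $(n/\tau)\beta_1(\tau)\lesssim\delta$. This is the case of the constant profile $\tau_k\equiv\tau$ in Theorem \ref{thm:ols}(i). Their separate analysis of $S_n$ can be combined with part (i) whenever it applies. \citet{ziemann2024sharp} treat general classes. Their leading term is the complexity of the class times its \emph{largest} long-run variance, and their burn-in multiplies a complexity by the block length. A single slow direction can therefore inflate both by $\tau_1$. In our bounds it is paid for once.

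\citet{nagaraj2020least} prove that $d\tau/n$ is the agnostic minimax rate over all chains with mixing time $\tau$, and that it is attained up to logarithms by discarding all but about one sample per mixing time. Theorems \ref{thm:ols} and \ref{thm:lower}(a) give the corresponding answer for each reversible chain separately. When $T(d)\ll d\tau_1$, OLS on the full trajectory has a much better guarantee than the $d\tau_1/n$ obtained by discarding data.

\paragraph{Further Related Work.}
With realizable martingale noise, the rate is free of mixing, and dependence enters only the burn-in \citep{simchowitz2018learning,ziemann2022learning}. Concentration inequalities based on a spectral gap \citep{lezaud1998,paulin2015}, and PAC-Bayes bounds for dependent data \citep{abeles2025,karagulyan2025}, multiply the complexity by a single time scale. \citet{rabinovich2020} adapt the mixing time to a given function. \citet{koehler2024} use a higher-order spectral gap to show that a chain started from independent stationary samples mixes quickly. Exponents involving $D-2$ are known for estimating the invariant density of a diffusion \citep{dalalyan2007}.

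Several of our tools are borrowed. Bounding generalization by mutual information is standard \citep{xu2017}, and has been combined with chaining \citep{asadi2018} and lossy compression \citep{sefidgaran2022}. The delay argument for a single time scale is close to those of \citet{agarwal2013} and \citet{abeles2025}. The use of square roots of densities goes back to Donsker and Varadhan, and the decomposition \eqref{eq:ggw} is essentially that of \citet{gao2010}. Lemma \ref{lem:mart} is a martingale form of an inequality of \citet{jayram2009}. Obtaining tail bounds by conditioning on the bad event is due to \citet{marton1986}, and our Gaussian smoothing of a direction follows \citet{oliveira2016lower}. The new ingredients are the coefficients $\beta_k$ and the recursive compression that combines different time scales.

\section{Proof Overview}\label{sec:overview}

The proof of Theorem \ref{thm:main} has three steps, and only the first uses the structure of the process. A fourth step converts the theorem into tail bounds.

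\subsection{A Single Time Scale}

Say that a set $\cM$ of finite signed measures is \emph{$k$-dimensional} if, for all $r\ge\e>0$, every $\e$-separated subset of $\cM$ of diameter at most $r$ has at most $(65r/\e)^{2k}$ points. All distances here and below are in the metric $H$.

\begin{proposition}\label{prop:onescale}
There are a set $G$ as in Theorem \ref{thm:main} and $k$-dimensional sets $\cM_k$, for $k=1,2,4,8,\dots$, with $\cM_1=\{\pi\}$, such that every law $\sfQ$ concentrated on $G$ satisfies
\[
\dist(\E_\sfQ\mu_n,\cM_k)^2\le32\,\tau_k\,\frac{\KL(\sfQ\|\sfP)+k}{n}.
\]
\end{proposition}

Now fix a joint law $\sfQ$ as in Theorem \ref{thm:main}, and write $L=\KL(\sfQ_Z\|\sfP)$. Applying the proposition to the conditional laws $\sfQ_{Z|J}$ and using $\E_\sfQ\KL(\sfQ_{Z|J}\|\sfP)=I(J;Z_{1:n})+L$ gives
\begin{equation}\label{eq:onescale}
\E_\sfQ\dist(\nu_J,\cM_k)^2\le32\,\tau_k\,\frac{I(J;Z_{1:n})+L+k}{n}.
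\end{equation}
The case $k=1$ is the familiar bound $d\tau_1/n$.

\subsection{Halving the Information}

By \eqref{eq:onescale}, $\nu_J$ lies close to low-dimensional sets, so it has a short approximate description. To make this precise we smooth the profile. Let $\theta_j=\max_{0\le i\le j}4^{i-j}\tau_{2^i}$. Then
\begin{equation}\label{eq:theta}
\tau_{2^j}\le4^{\ell-j}\theta_\ell\quad(j\le\ell),\qquad \sum_{j=0}^m2^j\theta_j\le2\sum_{i=0}^m2^i\tau_{2^i}\le4T(2^m).
\end{equation}

\begin{proposition}\label{prop:halve}
There is a universal constant $A\ge2$ with the following property. If $\ell\ge0$ is an integer with $\max\{I(J;Z_{1:n}),1+L\}\le A2^\ell$, then there is a function $J'$ of $J$ such that
\[
I(J';Z_{1:n})\le A2^{\ell-1},\qquad \E_\sfQ H^2(\nu_J,\nu_{J'})\lesssim\frac{2^\ell\theta_\ell}{n}.
\]
\end{proposition}

The point is that $\nu_{J'}$ is again a conditional occupation measure. So \eqref{eq:onescale} applies to it with half the information, and the step can be repeated.

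\subsection{Adding Up the Scales}

The triangle inequality would add the square roots of the costs, and could lose a factor $\log d$. However, the densities of the successive measures form a martingale, and so the costs themselves add.

\begin{lemma}\label{lem:mart}
Every nonnegative martingale $h_0,\dots,h_m$ satisfies
\[
\E\big(\sqrt{h_m}-\sqrt{h_0}\big)^2\le4\sum_{\ell=1}^m\E\big(\sqrt{h_\ell}-\sqrt{h_{\ell-1}}\big)^2 .
\]
\end{lemma}

\subsection{From Information to Tail Bounds}

For $R\ge0$ and $\gamma\in(0,1)$, let $\eta(R,\gamma)=c_0(T(R)+\tau_1\log(1/\gamma))/n$. We say that a statement holds \emph{up to $\gamma$} if the set of trajectories in $G$ on which it fails has probability at most $\gamma$.

\begin{proposition}\label{prop:tails}
\begin{itemize}
\item[(a)] Let $(f_w)$ be a jointly measurable family in $L^2(\pi)$. Let $\rho_0$ be a fixed distribution of $w$, and let $\rho$ be a data-dependent distribution with $\KL(\rho\|\rho_0)\le R$. Up to $\gamma$,
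\[
\int\big[(\mu_n-\pi)f_w-(\mu_n+\pi)f_w^2\big]\rho(dw)\le\eta(R,\gamma).
\]
\item[(b)] Let $\cF$ consist of at most $e^R$ bounded functions, and put $\eta=\eta(R+1,\gamma)$. Up to $\gamma$, every $f\in\cF$ satisfies
\[
|(\mu_n-\pi)f|\le3\sqrt{\Var_\pi(f)\,\eta}+3\|f-\pi f\|_\infty\,\eta .
\]
\end{itemize}
\end{proposition}

Part (a) needs no boundedness. With Gaussian $\rho$ it controls both the lower tail of $\tilde\Sigma_n$ and the noise term. Part (b), combined with chaining, gives Theorem \ref{thm:convex}.

\section{Summary}\label{sec:summary}

A learner that extracts $d$ nats from a dependent sequence pays for each of the $d$ slowest time scales once. For least squares, this replaces $d\tau_1$ by $\tau_1+\dots+\tau_d$ in both the burn-in and the worst-case noise level. For reversible chains this sum is, up to a constant, the largest noise level of a $d$-dimensional linear regression with bounded residuals. The CLT for that linear problem thus bounds the generalization error of every bounded class of $e^d$ functions, at every sample size.

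Our constants are universal but not optimized. The lower bounds are for reversible chains and for estimators that return a linear predictor, and we do not claim that a profile of type (M) is tight for every process.

\begin{thebibliography}{99}
\bibitem[Ab\'el\`es et~al.(2025)]{abeles2025} B.~Ab\'el\`es, E.~Clerico, and G.~Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. \emph{ALT}, 2025.
\bibitem[Agarwal and Duchi(2013)]{agarwal2013} A.~Agarwal and J.~Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem[Asadi et~al.(2018)]{asadi2018} A.~Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Dalalyan and Rei{\ss}(2007)]{dalalyan2007} A.~Dalalyan and M.~Rei{\ss}. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields}, 2007.
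\bibitem[Gao et~al.(2010)]{gao2010} F.~Gao, A.~Guillin, and L.~Wu. Bernstein type's concentration inequalities for symmetric Markov processes. arXiv:1002.2163, 2010.
\bibitem[Jayram(2009)]{jayram2009} T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}, 2009.
\bibitem[Karagulyan and Alquier(2025)]{karagulyan2025} V.~Karagulyan and P.~Alquier. Empirical PAC-Bayes bounds for Markov chains. arXiv:2509.20985, 2025.
\bibitem[Koehler et~al.(2024)]{koehler2024} F.~Koehler, H.~Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
\bibitem[Lezaud(1998)]{lezaud1998} P.~Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.}, 1998.
\bibitem[Marton(1986)]{marton1986} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 1986.
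\bibitem[Nagaraj et~al.(2020)]{nagaraj2020least} D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem[Oliveira(2016)]{oliveira2016lower} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 2016.
\bibitem[Paulin(2015)]{paulin2015} D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 2015.
\bibitem[Rabinovich et~al.(2020)]{rabinovich2020} M.~Rabinovich, A.~Ramdas, M.~I. Jordan, and M.~J. Wainwright. Function-specific mixing times and concentration away from equilibrium. \emph{Bayesian Analysis}, 2020.
\bibitem[Sefidgaran et~al.(2022)]{sefidgaran2022} M.~Sefidgaran, A.~Gohari, G.~Richard, and U.~\c{S}im\c{s}ekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. \emph{COLT}, 2022.
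\bibitem[Simchowitz et~al.(2018)]{simchowitz2018learning} M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\bibitem[Wainwright(2019)]{wainwright2019} M.~J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\bibitem[Xu and Raginsky(2017)]{xu2017} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Ziemann and Tu(2022)]{ziemann2022learning} I.~Ziemann and S.~Tu. Learning with little mixing. \emph{NeurIPS}, 2022.
\bibitem[Ziemann et~al.(2023)]{ziemann2023noise} I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni. The noise level in linear regression with dependent data. arXiv:2305.11165, 2023.
\bibitem[Ziemann et~al.(2024)]{ziemann2024sharp} I.~Ziemann, S.~Tu, G.~J. Pappas, and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
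\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:onescale}}

Write $\nu=\E_\sfQ\mu_n$ and $L=\KL(\sfQ\|\sfP)$. We may assume $L<\infty$.

\subsubsection{Profiles of type (M)}

\paragraph{Approximation.}
Fix a dyadic $k$ and put $t=\tau_k$. Let $\Pi_s=\sfP(Z_s\in\cdot\mid Z_{1:s-t})$, which equals $\sfP_s$ for $s\le t$. By (M), there is a space $E_k$ of dimension at most $k-1$ such that
\[
\xi_k=\frac1n\sum_{s=1}^n\dist_{\mathsf{TV}}(\Pi_s-\sfP_s,E_k)
\]
has mean at most $2\delta\tau_k/n$ under $\sfP$. Put $\cM_k=\pi+E_k$, and let $G$ be the event that $\xi_k\le8k\tau_k/n$ for all dyadic $k$. Markov's inequality gives $\sfP(G^c)\le\sum_{j\ge0}\delta/(4\cdot2^j)=\delta/2$.

Let $\kappa_s$ be the relative entropy of the law of $Z_{1:s}$ under $\sfQ$ with respect to its law under $\sfP$, with $\kappa_s=0$ for $s\le0$. By the chain rule and data processing,
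\[
\E_\sfQ\KL\big(\sfQ(Z_s\in\cdot\mid Z_{1:s-t})\,\|\,\Pi_s\big)\le\kappa_s-\kappa_{s-t}.
\]
The right sides sum to at most $tL$. By joint convexity of relative entropy, the measure $\nu'=\frac1n\sum_s\E_\sfQ\Pi_s$ therefore satisfies $H^2(\nu,\nu')\le\KL(\nu\|\nu')\le tL/n$. Distance to a subspace is convex, so $\dist_{\mathsf{TV}}(\nu',\cM_k)\le\E_\sfQ\xi_k\le8kt/n$. Hence
\[
\dist(\nu,\cM_k)^2\le2tL/n+32kt/n .
\]

\paragraph{Dimension.}
Identify signed measures with their densities, and put $\Phi_q(u)=\int u^2/(|q|+|u|)$, with $0/0=0$. The function $\Phi_q$ is convex, and
\[
\|u\|_{\mathsf{TV}}-\|q\|_{\mathsf{TV}}\le\Phi_q(u)\le\|u\|_{\mathsf{TV}}.
\]
For real $a,b$, the quantity $(\psi(a)-\psi(b))^2$ is within a factor $2$ of $(a-b)^2/(|a|+|b|)$, as one checks separately for equal and opposite signs. Also $|a|+|b|$ is within a factor $2$ of $|b|+|a-b|$. Thus
\begin{equation}\label{eq:phi}
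\tfrac14\Phi_q(p-q)\le H^2(p,q)\le4\Phi_q(p-q).
\end{equation}

Let $p_1,\dots,p_N\in\cM_k$ be $\e$-separated with diameter at most $r$. The set
\[
C=\{p\in\cM_k:\Phi_{p_1}(p-p_1)\le4r^2\}
\]
is convex and bounded, and has nonempty interior in the affine space $\cM_k$. By \eqref{eq:phi}, it contains every $p_i$ and has $H$-diameter at most $8r$. Put $a=(\e/(65r))^2$. For $p\in C$, convexity and \eqref{eq:phi} give
\[
H^2\big(p_i+a(p-p_i),p_i\big)\le4a\,\Phi_{p_i}(p-p_i)\le16a(8r)^2<\e^2/4 .
\]
So the sets $p_i+a(C-p_i)$ are disjoint subsets of $C$. Comparing volumes yields $N\le a^{-k}$, as required.

\subsubsection{Profiles of type (R)}

Let $g=\sqrt{d\nu/d\pi}$. We claim that
\begin{equation}\label{eq:dv}
\cD(g)\le3(L+1)/n .
\end{equation}
Fix $t\ge1$. Extend the stationary chain to time $n+t$, and extend $\sfQ$ by keeping the same density $d\sfQ/d\sfP$. This does not change $L$. Let $\Lambda$ be the law of $(Z_1,Z_{1+t})$ under $\sfP$. Under $\sfQ$, let $\Lambda_s$ be the law of $(Z_s,Z_{s+t})$, and let $h_s$ be the $\pi$-density of $Z_s$.

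Apply the chain rule to the chain restricted to one residue class modulo $t$. By convexity, conditioning each step only on the previous state can only decrease the conditional relative entropies. Therefore
\[
\sum_s\KL\big(\Lambda_s\,\|\,h_s(x)\Lambda(dx,dy)\big)\le L,
\]
where $s\le n$ runs over that class. Let $\bar\Lambda=\frac1n\sum_{s\le n}\Lambda_s$. Summing over the classes and using joint convexity,
\[
\KL\big(\bar\Lambda\,\|\,g^2(x)\Lambda(dx,dy)\big)\le tL/n .
\]
The same argument for the time-reversed chain gives $\KL(\bar\Lambda\|\tilde g^2(y)\Lambda(dx,dy))\le tL/n$, where $\tilde g^2=\frac1n\sum_{s\le n}h_{s+t}$. By $H^2\le\KL$ and the triangle inequality through $\bar\Lambda$,
\[
\|g(x)-\tilde g(y)\|_{L^2(\Lambda)}\le2\sqrt{tL/n}.
\]
Moreover $\|g-\tilde g\|_{L^2(\pi)}^2\le\|g^2-\tilde g^2\|_{L^1(\pi)}\le2t/n$. Hence
\[
\|g(x)-g(y)\|^2_{L^2(\Lambda)}\le(2\sqrt L+\sqrt2)^2\,t/n\le6(L+1)\,t/n,
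\]
which proves \eqref{eq:dv}.

For $k\ge2$, let $\cM_k=\{f|f|\,d\pi:f\in F_k\}$. This set is isometric to the Euclidean space $F_k$, so it is $k$-dimensional by the usual volume bound. By (R) and \eqref{eq:dv}, $\dist(\nu,\cM_k)^2\le3\tau_k(L+1)/n$. For $k=1$, since $0\le\pi g\le1$,
\[
H^2(\nu,\pi)=2(1-\pi g)\le2\Var_\pi(g)\le6\tau_1(L+1)/n.
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:halve}}

All expectations and entropies are under $\sfQ$. Put $\e^2=2^\ell\theta_\ell/n$. For $0\le j\le\ell$, fix a maximal $\e$-separated subset $\mathcal N_j$ of $\cM_{2^j}$. It is an $\e$-net and has finitely many points in every ball. Let $U_j$ be a point of $\mathcal N_j$ nearest to $\nu_J$, with ties broken in a fixed order. Note that $U_0=\pi$.

Since $I(J;Z_{1:n})+L+2^j\le3A2^\ell$, inequalities \eqref{eq:onescale} and \eqref{eq:theta} give
\begin{equation}\label{eq:quant}
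\E H^2(\nu_J,U_j)\le2\e^2+192A\,2^\ell\tau_{2^j}/n\le194A\,4^{\ell-j}\e^2 .
\end{equation}
We take $J'=U_\ell$.

\paragraph{Information.}
Let $j\ge1$. Given $U_{j-1}$, list the points of $\mathcal N_j$ by increasing distance from $U_{j-1}$, and let $\varrho_j$ be the rank of $U_j$ in this list. The first $\varrho_j$ points have diameter at most $2H(U_j,U_{j-1})$, so
\[
\log\varrho_j\le2^{j+1}\log\big(65+130\,H(U_j,U_{j-1})/\e\big).
\]
Since $\sum_{i\ge1}1/(2i^2)\le1$, we have $\Ent(U_j\mid U_{j-1})\le\Ent(\varrho_j)\le\E\log(2\varrho_j^2)$. By the triangle inequality, \eqref{eq:quant} and Jensen's inequality, this is at most $C\,2^j(\log A+\ell-j)$, with $C$ universal and independent of $A\ge2$. Therefore
\[
I(J';Z_{1:n})\le\Ent(U_\ell)\le\sum_{j=1}^\ell\Ent(U_j\mid U_{j-1})\le2C\,2^\ell(\log A+1).
\]
We fix $A$ large enough that the right side is at most $A2^{\ell-1}$.

\paragraph{Distortion.}
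Let $V\ge0$ be a random variable with $v=\sqrt{\E V^2}<\infty$. For every real $c$,
\[
\E(V-v)^2=2v(v-\E V)\le2\Var(V)\le2\E(V-c)^2 .
\]
Condition on $J'$ and take densities with respect to $\pi+|U_\ell|$. Apply the last display at each point, with $V$ the square root of the density of $\nu_J$ and $c$ equal to $\psi$ of the density of $U_\ell$. Since $\nu_{J'}=\E[\nu_J\mid J']$, the number $v$ is the square root of the density of $\nu_{J'}$. Integrating gives
\[
\E H^2(\nu_J,\nu_{J'})\le2\E H^2(\nu_J,U_\ell)\le388A\,\e^2 .
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:mart}}

Condition on the initial $\sigma$-field. If $h_0=0$ the martingale vanishes, and otherwise we may rescale so that $h_0=1$. Let
\[
F(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{x+1}.
\]
Then $F(1)=0$, $F(x)\ge(\sqrt x-1)^2$, and $F'$ is bounded on $[0,\infty)$. By Cauchy--Schwarz, $(\sqrt x+\sqrt y)^2\le(x+1)(y+1)$, so
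\[
F(y)-F(x)-F'(x)(y-x)=\frac{4(y-x)^2}{(x+1)^2(y+1)}\le4(\sqrt y-\sqrt x)^2 .
\]
Take $x=h_{\ell-1}$ and $y=h_\ell$, take expectations, and sum over $\ell$. The linear terms have mean zero. \hfill$\blacksquare$

\subsection{Finishing the Proof of Theorem \ref{thm:main}}

Write $I=I_\sfQ(J;Z_{1:n})$, and assume that $I$ and $L$ are finite. Let $m$ and $\ell_0$ be the least nonnegative integers with $I\le A2^m$ and $1+L\le A2^{\ell_0}$. If $m<\ell_0$, then $I<1+L$, and the claim follows from \eqref{eq:onescale} with $k=1$.

Otherwise put $J_m=J$, and apply Proposition \ref{prop:halve} for $\ell=m,m-1,\dots,\ell_0$ to obtain $J_{\ell-1}$ as a function of $J_\ell$. The last variable has information at most $A2^{\ell_0-1}\le A+1+L$. So \eqref{eq:onescale} with $k=1$ gives
\[
\E_\sfQ H^2(\nu_{J_{\ell_0-1}},\pi)\lesssim\tau_1(1+L)/n .
\]
The $\sigma$-fields $\sigma(J_\ell)$ increase with $\ell$. Hence, for $\pi$-almost every $z$, the densities $(d\nu_{J_\ell}/d\pi)(z)$ form a nonnegative martingale in $\ell$. Integrating Lemma \ref{lem:mart} over $z$ and using \eqref{eq:theta},
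\[
\E_\sfQ H^2(\nu_J,\nu_{J_{\ell_0-1}})\le4\sum_{\ell=\ell_0}^m\E_\sfQ H^2(\nu_{J_\ell},\nu_{J_{\ell-1}})\lesssim\frac1n\sum_{\ell=0}^m2^\ell\theta_\ell\le\frac{4T(2^m)}n .
\]
Finally, $2^m\le\max(1,I)$ and $\tau_1\le T(I)$. The triangle inequality concludes the proof. \hfill$\blacksquare$

\subsection{Proofs of Proposition \ref{prop:tails} and Corollary \ref{cor:finite}}

In each part, suppose that the statement fails on a set $G'\subset G$ with $\sfP(G')>\gamma$. Let $\sfQ_Z=\sfP(\cdot\mid G')$, so that $L\le\log(1/\gamma)$. For a probability measure $\nu\ll\pi$, write $g=\sqrt{d\nu/d\pi}$ and $H=H(\nu,\pi)=\|g-1\|_{L^2(\pi)}$.

\paragraph{Part (a).}
Given the trajectory, draw $J$ from $\rho$. Then $I(J;Z_{1:n})\le\E_\sfQ\KL(\rho\|\rho_0)\le R$. By Cauchy--Schwarz,
\[
(\nu-\pi)f=\pi\big[f(g-1)(g+1)\big]\le H\sqrt{2(\nu+\pi)f^2}\le H^2/2+(\nu+\pi)f^2 .
\]
The integrand in (a) is $\mu_n(f_w-f_w^2)-\pi(f_w+f_w^2)\le1/2$, so its expectation is well defined. Conditioning on $J$ replaces $\mu_n$ by $\nu_J$. The left side of (a) thus has $\sfQ$-mean at most $\E_\sfQ H^2(\nu_J,\pi)/2\le\eta(R,\gamma)/2$. But it exceeds $\eta(R,\gamma)$ on $G'$, a contradiction.

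\paragraph{Part (b).}
We may assume that every $f\in\cF$ is nonzero with $\pi f=0$. Then
\begin{equation}\label{eq:ggw}
\nu f=2\pi[f(g-1)]+\pi[f(g-1)^2],
\end{equation}
so $|\nu f|\le2\sqrt{\Var_\pi(f)}\,H+\|f\|_\infty H^2$. Consider the at most $e^{R+1}$ functions
\[
\tilde f=\frac{\pm f}{\sqrt{\Var_\pi(f)\eta}+\|f\|_\infty\eta}.
\]
Each satisfies $\nu\tilde f\le2H/\sqrt\eta+H^2/\eta$. On $G'$, let $J$ select one with $\mu_n\tilde f_J>3$. Theorem \ref{thm:main} gives $\E_\sfQ H^2(\nu_J,\pi)\le\eta$, so $\E_\sfQ\mu_n\tilde f_J=\E_\sfQ\nu_J\tilde f_J\le3$. This is a contradiction.

\paragraph{The corollary.}
The first claim is part (b) with $\gamma=\delta/2$. For a reversible chain and centered $f$, we have $\sigma^2(f)=\langle f,(\mathrm{Id}-P)^{-1}f\rangle_\pi$. By Cauchy--Schwarz, the first term of \eqref{eq:ggw} is then at most $2\sigma(f)\sqrt{\cD(g)}$ in absolute value. By \eqref{eq:dv},
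\[
\E_\sfQ\cD\big(\sqrt{d\nu_J/d\pi}\big)\le\zeta:=3\big(d+2+\log(1/\gamma)\big)/n .
\]
Repeat the proof of (b) with $\sigma(f)\sqrt\zeta$ in place of $\sqrt{\Var_\pi(f)\eta}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ols}}

By a linear change of variables, assume $\Sigma_X=\mathrm{Id}$. Put $\eta=\eta(72d,\delta/10)\lesssim\rate(d)$, and choose $c_1$ so that \eqref{eq:burnin} implies $K\eta\le1/400$. We use Proposition \ref{prop:tails}(a) five times, so the total failure probability, including $G^c$, is at most $\delta$.

Suppose $0\le f_w\le b$, and let $\bar f=\int f_w\,\rho(dw)$. Applying the proposition to $f_w/(3b)$ or to $-f_w/(3b)$, and using $f_w^2\le bf_w$, gives respectively
\begin{equation}\label{eq:rel}
\mu_n\bar f\le2\pi\bar f+5b\eta,\qquad \pi\bar f\le2\mu_n\bar f+5b\eta .
\end{equation}

\paragraph{The lower tail.}
Let $v$ be a measurably chosen unit eigenvector for the smallest eigenvalue $\lambda_{\min}$ of $\tilde\Sigma_n$. Take $\rho=\mathcal N(v,\mathrm{Id}/(144d))$ and $\rho_0=\mathcal N(0,\mathrm{Id}/(144d))$, so that $\KL(\rho\|\rho_0)=72d$. Put
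\[
f_w=\min\{\langle w,X\rangle^2,K\},\qquad q=\min\{\|X\|^2/(144d),K\},
\]
and note that $\pi q\le1/144$. The map $x\mapsto\min\{|x|,\sqrt K\}$ is $1$-Lipschitz with values in $[0,\sqrt K]$, so $\int(\sqrt{f_w}-\sqrt{f_v})^2\rho(dw)\le q$. It follows that $f_v\le2\bar f+2q$ and $\bar f\le2\langle v,X\rangle^2+2q$. Using the second inequality of \eqref{eq:rel} for $\bar f$, and the first for the fixed function $q$,
\begin{align*}
\tfrac12\le\pi f_v&\le4\mu_n\bar f+10K\eta+2\pi q\\
&\le8\lambda_{\min}+8\mu_nq+10K\eta+2\pi q\\
&\le8\lambda_{\min}+18\pi q+50K\eta\le8\lambda_{\min}+\tfrac14 .
\end{align*}
This proves (i).

\paragraph{The noise term.}
Let $\Delta=\widehat M-M_\star$ and $a^2=\Delta^\T\tilde\Sigma_n\Delta$. Put $u=\Delta/a$ when $\lambda_{\min}\ge1/32$ and $a>0$, and $u=0$ otherwise. Then always $\|u\|^2\le32$ and $\mu_n\langle u,X\rangle^2\le1$. When $\lambda_{\min}\ge1/32$, the normal equations give $a=\mu_n(W\langle u,X\rangle)$.

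Let $D=\{\|X\|^2\le d/\eta\}$, so that $\pi(D^c)\le\eta$. Two applications of \eqref{eq:rel} to fixed functions give
\[
\mu_n(D^c)\le7\eta,\qquad \mu_n(\|X\|^2\mathbf 1_D)\le7d .
\]
Now take $f_w=(\sqrt\eta/B)W\langle w,X\rangle\mathbf 1_D$, $\rho=\mathcal N(u,\mathrm{Id}/d)$ and $\rho_0=\mathcal N(0,\mathrm{Id}/d)$. Then $\KL(\rho\|\rho_0)\le16d$, and
\[
\int(\mu_n+\pi)f_w^2\,\rho(dw)\le\eta\,(1+7+32+1).
\]
Since $f_w$ is linear in $w$, Proposition \ref{prop:tails}(a) yields $(\mu_n-\pi)(W\langle u,X\rangle\mathbf 1_D)\le42B\sqrt\eta$. On the complement of $D$, Cauchy--Schwarz gives
\[
(\mu_n-\pi)(W\langle u,X\rangle\mathbf 1_{D^c})\le B\sqrt{7\eta}+B\sqrt{32\eta}.
\]
As $\pi(WX)=0$, we conclude that $a\le51B\sqrt\eta$. Hence $\ER(\widehat M)=\|\Delta\|^2\le32a^2\lesssim B^2\rate(d)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:convex}}

Let $\mathcal L_f=(f-Y)^2-(f_\star-Y)^2$. Then $|\mathcal L_f-\mathcal L_{f'}|\le4B|f-f'|$, and convexity of $\cF$ gives $\|f-f_\star\|^2_{L^2(\pi)}\le\pi\mathcal L_f$. Put $u_j=2^{-j}r$, and let $m$ be the least index with $u_m\le\alpha$, so that $u_m>\alpha/2$. For $f\in\cF$, let $f_j$ be its nearest point in a minimal $u_j$-net of $\cF$.

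We apply Proposition \ref{prop:tails}(b) at level $j$ with $\gamma_j=2^{-j-2}\delta$. The total failure probability, including $G^c$, is at most $\delta$. At level $0$,
\[
|(\mu_n-\pi)\mathcal L_{f_0}|\lesssim B\big(\sqrt{\pi\mathcal L_f}+r\big)\sqrt{\rate(N(r))}+B^2\rate(N(r)).
\]
At level $j\ge1$, there are at most $e^{2N(u_j)}$ differences $\mathcal L_{f_j}-\mathcal L_{f_{j-1}}$, each bounded by $12Bu_j$. For a function bounded by $b$, the deviation is at most a constant times $b\min\{1,\sqrt\eta+\eta\}\le2b\sqrt\eta$. The levels $1\le j\le m$ thus contribute at most a constant times
\[
\frac B{\sqrt n}\sum_{j=1}^mu_j\sqrt{T(N(u_j))+\tau_1(j+\log(1/\delta))}\ \lesssim\ \frac B{\sqrt n}\int_{\alpha/4}^r\sqrt{T(N(u))}\,du+Br\sqrt{\rate(0)} .
\]
The remainder $\mathcal L_f-\mathcal L_{f_m}$ contributes at most $8B\alpha$. Finally, $\mu_n\mathcal L_{\widehat f}\le0$, so $\pi\mathcal L_{\widehat f}\le(\pi-\mu_n)\mathcal L_{\widehat f}$. Add the three contributions and absorb the term containing $\sqrt{\pi\mathcal L_{\widehat f}}$ by the AM--GM inequality. \hfill$\blacksquare$

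\subsection{Proof of Theorem \ref{thm:lower}}

Laziness gives $\lambda_k\ge0$, so $\tau_k=1/(1-\lambda_k)$ for $k<N$.

\paragraph{Part (a).}
Let $X=(\phi_1,\dots,\phi_d)$ consist of orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_d$, and let $Y=1$. For small $\vartheta\in\R^d$, define
\[
P_\vartheta(z,z')=P(z,z')\exp\big(\langle\vartheta,X(z')-X(z)\rangle/2\big)\qquad(z'\ne z),
\]
with the remaining mass on the diagonal. This chain has the same possible transitions as $P$, and is reversible with respect to $\pi_\vartheta\propto e^{\langle\vartheta,X\rangle}\pi$. Under it, $\Sigma_X=\mathrm{Id}+O(\|\vartheta\|)$ and $M_\star=\vartheta+O(\|\vartheta\|^2)$. In particular $|W|\le2$ for small $\vartheta$.

We compute the Fisher information of one transition for the coordinate $\vartheta_k$ at $\vartheta=0$. The off-diagonal transitions contribute
\[
\tfrac14\E\big(\phi_k(Z_2)-\phi_k(Z_1)\big)^2=\frac1{2\tau_k}.
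\]
By Cauchy--Schwarz and $P(z,z)\ge1/2$, the diagonal contributes at most as much. So the total is at most $1/\tau_k$.

Take the $2^d$ parameters with $\vartheta_k=\pm\frac12\sqrt{\tau_k/n}$. By the chain rule and a second-order Taylor expansion, two stationary trajectory laws whose parameters differ in one sign have relative entropy at most $1/2+o(1)$. By Pinsker's inequality, under the uniform prior any estimator $M$ has the wrong sign in coordinate $k$ with probability at least $1/4-o(1)$. Its mean squared distance from $\vartheta$ is therefore at least $(1-o(1))T(d)/(16n)$. Since
\[
\ER(M)\ge(1-o(1))\|M-\vartheta\|^2/2-O(n^{-2}),
\]
the claim follows.

\paragraph{Part (b).}
Here $\pi$ is uniform. Draw the $N$ vectors $X(z)$ independently from $\mathcal N(0,\mathrm{Id})$. By the standard bound for Gaussian sample covariances, and by symmetrization and contraction \citep[Chapters 4--6]{wainwright2019}, both
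\[
\|\Sigma_X-\mathrm{Id}\|_{\mathsf{op}}\qquad\text{and}\qquad\sup_{\|v\|=1}\big|\pi\min\{\langle v,X\rangle^2,4\}-\E\min\{\Gamma^2,4\}\big|
\]
have expectation $O(\sqrt{d/N})$, where $\Gamma$ is standard normal. For $c_3$ large, fix a realization in which both are at most $1/20$. If $v^\T\Sigma_Xv=1$, then $\|v\|^2\in[20/21,20/19]$. Since $\E\min\{\Gamma^2,4\}\ge13/16$,
\[
\pi\min\{\langle v,X\rangle^2,5\}\ge\tfrac{20}{21}\big(\tfrac{13}{16}-\tfrac1{20}\big)\ge\tfrac12 .
\]
So $K=5$ is admissible.

Let $m=\lceil\tau_1\rceil$. By transitivity, for every state $z$,
\[
\sum_{s=0}^{m-1}P^s(z,z)=\frac1N\sum_{s=0}^{m-1}\tr P^s\ge\frac1N\sum_{k=1}^d\tau_k(1-\lambda_k^m)\ge\frac{T(d)}{2N}.
\]
The expected number of visits to $z$ by time $n+m$ is $(n+m)/N$. By the Markov property at the first visit, $z$ is therefore visited by time $n$ with probability at most $2(n+m)/T(d)\le1/(4c_3)$. The expected number of distinct states visited is at most $N/(4c_3)\le d/2$. With probability at least $1/2$ there are fewer than $d$ of them, and then $\tilde\Sigma_n$ is singular.

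Finally, draw $M_\star$ from $\mathcal N(0,\kappa\,\mathrm{Id})$ and let the estimator see the noiseless targets as well as the states. When the design is singular, the component of $M_\star$ along a unit vector in its kernel is conditionally $\mathcal N(0,\kappa)$. As $\kappa\to\infty$, the conditional probability that $\ER<R$ tends to zero uniformly over estimators. Hence some fixed $M_\star$ has $\Pr(\ER\ge R)\ge1/3$. \hfill$\blacksquare$

\end{document}
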